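# Identifying the optimal partition in linear programming from the sorted slacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye showed that a gap of size $(\bar\chi_A+1)\sqrt n$ in the sorted slacks of a central path point identifies part of the optimal partition, provided that the columns with small slack are independent or spanning. We find, for each matrix $A$, the least gap size for which their conclusions hold. With the same gap size we remove the rank hypothesis, and we describe exactly which optimal partitions can accompany a given gap or chain of gaps. Centrality can be replaced by a matching gap in the primal variables. A further theorem needs no gap and applies at every central path point. It compares slacks whose ratio exceeds $n-1$ times the circuit imbalance of $A$, a factor that is sharp in the worst case. Finally, for rational $A$, the least gap size valid on the central path for a given set of small slacks can be approximated within a factor $2n^2$ in polynomial time, but not within $n^{1-\delta}$ unless P = NP.

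## 1 The central path

We work with a linear program in dual format, together with its primal:

$$\begin{array}{ll}\text{minimize}& b^Ty\\ \text{subject to}& A^Ty-s=c,\\ & s\ge 0,\end{array}\qquad\qquad\begin{array}{ll}\text{maximize}& c^Tx\\ \text{subject to}& Ax=b,\\ & x\ge 0.\end{array}\tag{1}$$

Throughout, $A$ is a real $m\times n$ matrix of rank $m$, with $1\le m<n$ and with nonzero columns $a_1,\dots,a_n$. Its nullspace is $\mathcal N$, and $\mathcal R=\mathcal N^\perp$ is the image of $A^T$. We write $\tilde J$ for the complement of $J$ in $[n]=\{1,\dots,n\}$, and call $J$ *proper* if $J$ and $\tilde J$ are both nonempty. The vector of ones is $e$, and $v^+$, $v^-$ are the positive and negative parts of $v$, so that $v=v^+-v^-$.

An *interior pair* is a feasible $(x,s)$ with $x>0$ and $s>0$. It is *central* if all products $x_is_i$ have the same value $\mu$. The central pairs form the central path. If an interior pair exists, then (1) has a strictly complementary optimal pair $(x^*,s^*)$, and the set

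$$I=\{i:s_i^*=0\}=\{i:x_i^*>0\}$$

is the same for all such pairs [5]. We call $I$ the *optimal partition*. For an interior pair $(x,s)$, the differences $w=s-s^*\in\mathcal R$ and $z=x-x^*\in\mathcal N$ satisfy

$$w_i=s_i,\ \ z_i<x_i\quad(i\in I),\qquad\qquad w_i<s_i,\ \ z_i=x_i\quad(i\in\tilde I).\tag{2}$$

Conversely, if some $w\in\mathcal R$ and $z\in\mathcal N$ satisfy (2) for a set $I$, then $(x-z,s-w)$ is feasible and strictly complementary, so $I$ is the optimal partition. For a central pair, then, $I$ depends only on $A$ and $s$, and we denote it by $I(s)$. Every $s>0$ belongs to a central pair for suitable data: take $x_i=1/s_i$, $b=Ax$ and $c=-s$.

What do the sizes of the slacks say about $I(s)$? For a proper set $J$, put

$$\operatorname{gap}_J(s)=\frac{\min_{i\in\tilde J}s_i}{\max_{i\in J}s_i}.$$

Vavasis and Ye [12] proved the following for a bounded dual feasible region. Suppose that $\operatorname{gap}_J(s)>(\bar\chi_A+1)\sqrt n$, where $\bar\chi_A$ is the condition number recalled in Section 2. Then $J\subseteq I(s)$ if the columns of $A_J$ are independent, $I(s)\subseteq J$ if they span $\mathbb R^m$, and $I(s)=J$ if they form a basis. They left open the case in which the columns are neither independent nor spanning, and reported examples where $J$ appears to tell nothing about $I$.

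In Section 3 we replace their gap size by a smaller number $\gamma_A$ and treat every proper $J$ (Theorem 1). For no matrix can $\gamma_A$ be lowered (Theorem 2), and no stronger conclusion about $I$ follows from a gap at $J$, however large (Theorem 3). When the dual feasible region is bounded, a gap larger than $\gamma_A$ always excludes some partition unless (1) separates into two independent problems (Theorem 4). We then dispense with the gap itself (Theorems 5 and 6). Section 4 concerns the best gap size for one fixed $J$ (Theorems 7 and 8).

The closest earlier work is of two kinds. The layered least squares method [13] and its refinement [1] handle arbitrary gaps, but they use them to take long steps and do not determine which partitions remain possible. The Tardos-type proximity theorems of [2, 3, 4] fix variables by means of the circuit imbalance $\kappa_A$. For example, [2] shows that $x_j^*=0$ if a dual optimum for a cost vector $c'$ has $s_j'>(m+1)\kappa_A\|c-c'\|_\infty$. From this one can recover the theorems of [12] with a gap of order $n\kappa_A$. What we add is the exact constants, the removal of the rank and centrality hypotheses at no cost in gap size, and the converse theorems. Finite termination schemes such as [7] are of a different nature, since their guarantees depend on $b$ and $c$.

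We take the vectors $w,z$ and the four-way classification of indices from [12], the use of conformal decompositions from [2, 3, 4], and least-norm lifting from [1].

## 2 The parameters $\kappa_A$ and $\gamma_A$

A nonzero vector of a subspace is *elementary* if its support is minimal under inclusion. Any vector of the subspace whose support lies within that of an elementary vector is a multiple of it. We say that $v'$ *conforms* to $v$ if $v_i'v_i>0$ whenever $v_i'\neq0$. We need two classical facts.

**Lemma 1 ([8, 10])** *Let $\mathcal L$ be a subspace of $\mathbb R^k$.*

*(a) Every $v\in\mathcal L$ is a sum of elementary vectors of $\mathcal L$ that conform to $v$.*

*(b) There are nonnegative $p\in\mathcal L$ and $q\in\mathcal L^\perp$ with $p+q>0$.*

We use part (b) in the following standard form.

**Lemma 2** *Partition $[n]$ into possibly empty sets $E,E',E''$, and choose signs $\sigma_i=\pm1$ for $i\in E$. There are $v\in\mathcal N$ and $u\in\mathcal R$ with $v_{E'}=0$ and $u_{E''}=0$ such that, for each $i\in E$, the numbers $\sigma_iv_i$ and $\sigma_iu_i$ are nonnegative and not both zero.*

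PROOF. Let $\mathcal L=\{v_E:v\in\mathcal N,\ v_{E'}=0\}$. A vector $q$ is orthogonal to $\mathcal L$ exactly when $(q,0_{E''})$ is orthogonal to the nullspace of $A_{E\cup E''}$. Hence $\mathcal L^\perp=\{u_E:u\in\mathcal R,\ u_{E''}=0\}$. Multiply coordinate $i$ by $\sigma_i$ and apply Lemma 1(b). ∎

The *tableau* of a basis $B\subset[n]$ is $H=A_B^{-1}A_{\tilde B}$, with rows indexed by $B$ and columns by $\tilde B$. Thus

$$v\in\mathcal N\iff v_B=-Hv_{\tilde B},\qquad\qquad u\in\mathcal R\iff u_{\tilde B}=H^Tu_B.\tag{3}$$

The condition number of [12] equals $\bar\chi_A=\max_B\|A_B^{-1}A\|_2=\max_B(1+\|H\|_2^2)^{1/2}$; see [9]. The circuit imbalance equals $\kappa_A=\max_B\max_{i,j}|H_{ij}|$; see [4]. Our gap size takes the signs of the tableau into account:

$$\gamma_A=\max_B\ \max\Big\{\max_{j\in\tilde B}\sum_{i\in B}H_{ij}^+,\ \ \max_{i\in B}\sum_{j\in\tilde B}H_{ij}^-\Big\}.\tag{4}$$

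There is also a version for a single proper set $J$. Let $\gamma(J)$ be the least $\gamma\ge0$ such that

$$\begin{aligned}\|v_J^+\|_1&\le\gamma\|v_{\tilde J}\|_1&&\text{for all elementary }v\in\mathcal N\text{ with }v_{\tilde J}\le0,\ v_{\tilde J}\ne0,\\ \|u_{\tilde J}^+\|_1&\le\gamma\|u_J\|_1&&\text{for all elementary }u\in\mathcal R\text{ with }u_J\le0,\ u_J\ne0.\end{aligned}\tag{5}$$

**Lemma 3** *Let $\nu=\max(m,n-m)$.*

*(a) $1\le\kappa_A\le\gamma_A\le\min\{\nu\kappa_A,\ \sqrt{\nu(\bar\chi_A^2-1)}\}$.*

*(b) If $v$ is elementary in $\mathcal N$ or in $\mathcal R$ and $v_k\ne0$, then $\|v\|_\infty\le\kappa_A|v_k|$.*

*(c) $\gamma(J)\le\gamma_A$ for every proper $J$.*

PROOF. Every tableau has a nonzero entry, and pivoting on it gives a tableau containing its reciprocal. So $\kappa_A\ge1$. The absolute value of every tableau entry is a term of one of the sums in (4), so $\kappa_A\le\gamma_A$. Each sum has at most $\nu$ terms, taken from a single row or column of $H$. This gives the two upper bounds in (a).

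Let $v\in\mathcal N$ be elementary with $v_k\ne0$. The rest of its support is independent and extends to a basis $B$, which cannot contain $k$. By (3), $v_i=-H_{ik}v_k$ for $i\in B$, and $v$ vanishes outside $B\cup\{k\}$.

Now let $v\in\mathcal R$ be elementary with $v_k\ne0$. The columns at which $v$ vanishes span a hyperplane. Otherwise some $y\ne0$ would be orthogonal to these columns and to $a_k$, and $A^Ty$ would have smaller support than $v$. So there is a basis $B\ni k$ such that $v$ vanishes on $B\setminus\{k\}$. By (3), $v_j=H_{kj}v_k$ for $j\in\tilde B$.

These two formulas give (b). They also give $\|v^+\|_1\le\gamma_A|v_k|$ whenever $v_k<0$, and (c) follows. ∎

In particular, $\gamma_A$ is always smaller than $(\bar\chi_A+1)\sqrt n$. For a block diagonal matrix with blocks $(1,-1)$ the two numbers are $1$ and $(1+\sqrt2)\sqrt n$. For $A=(1,\dots,1)$ they are $1$ and $n+\sqrt n$.

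## 3 The main results

Let $I$ and $J$ be subsets of $[n]$. We say that $I$ *splits at* $J$ if there are $\hat w\in\mathcal R$ and $\hat z\in\mathcal N$ such that

$$\hat w_J=0,\quad\hat w_{I\cap\tilde J}>0,\qquad\qquad\hat z_{\tilde J}=0,\quad\hat z_{\tilde I\cap J}>0.\tag{6}$$

A condition on an empty index set is vacuous. The property involves only $A$, $I$ and $J$, and it can be tested by solving two systems of linear inequalities.

Conditions (2), (5) and (6) are unchanged when $(\mathcal R,s,w,I,J)$ is exchanged with $(\mathcal N,x,z,\tilde I,\tilde J)$. We refer to this exchange as *duality*.

**Theorem 1** *Let $(x,s)$ be an interior pair, let $I$ be the optimal partition, and let $J$ be proper. If $\operatorname{gap}_J(s)>\gamma(J)$ and $\operatorname{gap}_{\tilde J}(x)>\gamma(J)$, then $I$ splits at $J$. In particular, $I(s)$ splits at $J$ whenever $\operatorname{gap}_J(s)>\gamma_A$.*

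PROOF. Apply Lemma 2 with $E'=\tilde I\cap\tilde J$ and $E''=I\cap J$, taking $\sigma_i=1$ on $\tilde I\cap J$ and $\sigma_i=-1$ on $I\cap\tilde J$. Replace the resulting $u$ by $-u$. With $w,z$ as in (2), we obtain this table.

| $i$ lies in | $v_i$ | $u_i$ | $w_i$ | $z_i$ |
|---|---|---|---|---|
| $I\cap J$ | any | $0$ | $=s_i$ | $<x_i$ |
| $\tilde I\cap J$ | $\ge0$ | $\le0$ | $<s_i$ | $=x_i$ |
| $I\cap\tilde J$ | $\le0$ | $\ge0$ | $=s_i$ | $<x_i$ |
| $\tilde I\cap\tilde J$ | $0$ | any | $<s_i$ | $=x_i$ |

In the two middle rows, $v_i$ and $u_i$ are not both zero.

Suppose that $v_{\tilde J}\ne0$. By Lemma 1(a), some elementary $v'\in\mathcal N$ conforms to $v$ and has $v'_{\tilde J}\ne0$. It obeys the sign conditions listed for $v$. Hence $w_iv_i'\le s_i(v_i')^+$ for $i\in J$, and $w_iv_i'=-s_i|v_i'|$ for $i\in\tilde J$. By (5),

$$0=w^Tv'\le\Big(\gamma(J)\max_{i\in J}s_i-\min_{i\in\tilde J}s_i\Big)\|v'_{\tilde J}\|_1<0.$$

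This contradiction shows that $v_{\tilde J}=0$. By duality, the gap in $x$ gives $u_J=0$.

The middle rows now force $u>0$ on $I\cap\tilde J$ and $v>0$ on $\tilde I\cap J$. So $\hat w=u$ and $\hat z=v$ satisfy (6). The last assertion follows from Lemma 3(c), since $\operatorname{gap}_{\tilde J}(x)=\operatorname{gap}_J(s)$ for a central pair. ∎

Theorem 1 contains the three identification theorems of [12]. If the columns of $A_J$ are independent, then $\hat z=0$, so $J\subseteq I$. If they span $\mathbb R^m$, then $\hat w=0$, so $I\subseteq J$. If they form a basis, then $I=J$.

Even this last conclusion fails below $\gamma_A$, whatever the matrix.

**Theorem 2** *For every $A$ and every $g$ with $0<g<\gamma_A$, there are a basis $B$ and a vector $s>0$ such that $\operatorname{gap}_B(s)=g$ and $I(s)\ne B$.*

PROOF. Let $B$ attain the maximum in (4). We construct $s$ and $x$ with $x_is_i=1$ for all $i$. By (2) and (3), $I(s)=B$ if and only if

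$$H^Ts_B<s_{\tilde B}\qquad\text{and}\qquad-Hx_{\tilde B}<x_B.$$

Suppose that the maximum is attained by column $j$. For $i\in B$, put $s_i=1$ if $H_{ij}>0$ and $s_i=\epsilon$ otherwise, and put $s_{\tilde B}=ge$. As $\epsilon\to0^+$, $(H^Ts_B)_j$ tends to $\gamma_A>g$. So the first inequality fails for small $\epsilon$.

Suppose instead that it is attained by row $i$. For $j\in\tilde B$, put $x_j=1$ if $H_{ij}<0$ and $x_j=\epsilon$ otherwise, and put $x_B=ge$. Then the second inequality fails for small $\epsilon$. In both cases $\operatorname{gap}_B(s)=g$. ∎

The converse of Theorem 1 requires central pairs with a prescribed optimal partition.

**Lemma 4** *Let $I\subseteq[n]$, $w\in\mathcal R$, $z\in\mathcal N$ and $\mu>0$. Suppose that $w_I>0$, $z_{\tilde I}>0$, and $w_iz_i<\mu$ for all $i$. Put $s_i=w_i$ for $i\in I$ and $s_i=\mu/z_i$ for $i\in\tilde I$. Then $I(s)=I$.*

PROOF. With $x_i=\mu/s_i$, the pair $(x,s)$ is central and (2) holds. ∎

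For example, every basis $B$ has the form $I(s)$. Indeed, (3) allows us to take $w_B=e$ and $z_{\tilde B}=e$, and $\mu$ may be chosen large.

**Theorem 3** *Let $\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_p=[n]$ and let $g\ge\gamma_A$. For a set $I\subseteq[n]$, the following are equivalent.*

*(i) $I=I(s)$ for some $s>0$ with $\operatorname{gap}_{J_k}(s)>g$ for $k=1,\dots,p-1$.*

*(ii) $I$ splits at each of $J_0,\dots,J_p$.*

PROOF. Assume (i). Theorem 1 applies to $J_1,\dots,J_{p-1}$. With $w,z$ from (2), the choices $(\hat w,\hat z)=(w,0)$ and $(0,z)$ serve for $J_0$ and $J_p$.

Assume (ii), and let $\hat w^k,\hat z^k$ satisfy (6) for $J_k$. For $\epsilon>0$ put

$$w=\sum_{k=1}^p\epsilon^{-k}\hat w^{k-1}\in\mathcal R,\qquad\qquad z=\sum_{k=1}^p\epsilon^{k}\hat z^{k}\in\mathcal N.$$

If $i\in J_k\setminus J_{k-1}$, then $\hat w_i^l=0$ for $l\ge k$ and $\hat z_i^l=0$ for $l<k$. Therefore, as $\epsilon\to0^+$,

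$$w_i=\epsilon^{-k}\big(\hat w_i^{k-1}+O(\epsilon)\big),\qquad\qquad z_i=\epsilon^{k}\big(\hat z_i^{k}+O(\epsilon)\big).$$

Here $\hat w_i^{k-1}>0$ if $i\in I$, and $\hat z_i^k>0$ if $i\in\tilde I$. The products $w_iz_i$ remain bounded. So Lemma 4 applies for all small $\epsilon$ with one fixed $\mu$, and it gives $s$ with $I(s)=I$. For $i\in J_k\setminus J_{k-1}$, the number $\epsilon^ks_i$ has a finite positive limit. Each of the $p-1$ gaps is thus of order $1/\epsilon$, and exceeds $g$ for small $\epsilon$. ∎

Among the partitions that are possible for $A$, a gap larger than $\gamma_A$ at $J$ therefore excludes precisely those that do not split at $J$. We can now decide when it excludes nothing. By Lemma 1(b), the boundedness assumption of [12] amounts to the existence of a positive vector in $\mathcal N$.

**Theorem 4** *Suppose that $\mathcal N$ contains a positive vector, and let $J$ be proper. Then $I(s)$ splits at $J$ for all $s>0$ if and only if $\operatorname{rank}A_J+\operatorname{rank}A_{\tilde J}=m$.*

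PROOF. If the ranks add up to $m$, then $\mathcal N$ is the direct sum of the nullspaces of $A_J$ and $A_{\tilde J}$, and $\mathcal R$ decomposes accordingly. With $w,z$ from (2), the vectors $\hat w=(0_J,w_{\tilde J})$ and $\hat z=(z_J,0_{\tilde J})$ satisfy (6).

Otherwise the ranks add up to more than $m$. The subspace

$$\mathcal U=\{v_{\tilde J}:v\in\mathcal N\}\tag{7}$$

contains the nullspace of $A_{\tilde J}$. The inclusion is strict, because

$$\dim\mathcal U=|\tilde J|-m+\operatorname{rank}A_J>|\tilde J|-\operatorname{rank}A_{\tilde J}.$$

Since $\mathcal U$ contains a positive vector, it is spanned by its positive vectors, and hence by its nonnegative elementary vectors. One of the latter, say $q$, satisfies $A_{\tilde J}q\ne0$. Its support $C$ indexes independent columns, since a dependence among them would lie in $\mathcal U$ and be a multiple of $q$.

Choose $v\in\mathcal N$ with $v_{\tilde J}=q$. No set $I\supseteq C$ splits at $J$, for (6) would give $0=\hat w^Tv=\hat w_{\tilde J}^Tq>0$. But $C$ extends to a basis, and every basis has the form $I(s)$. ∎

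The sorted slacks need not have any large gap. The next theorem allows slacks of all intermediate sizes.

**Theorem 5** *Let $(x,s)$ be an interior pair and $I$ the optimal partition. Put $\rho=x^Ts/\min_ix_is_i$ and $g=(\rho-1)\kappa_A$, so that $g=(n-1)\kappa_A$ for a central pair.*

*(a) For each $k\in I$ there is $u\in\mathcal R$ with $u_k>0$, $u_I\ge0$, and $u_j=0$ whenever $gs_j<s_k$.*

*(b) For each $k\in\tilde I$ there is $v\in\mathcal N$ with $v_k>0$, $v_{\tilde I}\ge0$, and $v_j=0$ whenever $gx_j<x_k$.*

*Consequently, for a central pair and any index $k$,*

$$a_k\in\operatorname{span}\{a_j:s_j<s_k/g\}\ \Rightarrow\ k\notin I,\qquad a_k\notin\operatorname{span}\{a_j:j\ne k,\ s_j\le gs_k\}\ \Rightarrow\ k\in I.$$

PROOF. The two implications follow at once from (a) and (b), and by duality it suffices to prove (a). Let $J=\{j:gs_j<s_k\}$. Since $\rho\ge n\ge2$, we have $g\ge1$ and $k\notin J$. If $J$ is empty, take $u=w$. Otherwise let $\theta=\max_{j\in J}s_j$ and $\mu=\min_ix_is_i$.

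Decompose $w$ by Lemma 1(a) and collect the terms as $w=u+w'+w''$. Here $u$ is the sum of the terms that vanish on $J$, and $w'$ is the sum of the terms with a positive entry in $J$. The remaining terms, which are nonpositive and nonzero on $J$, make up $w''$. Then $u_J=0$. Also $u_I\ge0$, since $u$ conforms to $w$. It remains to show that $u_k>0$.

Let $p$ be the number of positive entries of $w_J$. By (2), each is at most $\theta$. Applying Lemma 3(b) term by term gives

$$w_k'\le\kappa_A\|w_J^+\|_1\le\kappa_A\theta p,\qquad\qquad w_k''\le\kappa_A\|w_J''\|_1.\tag{8}$$

If $j\in J$ and $w_j''\neq0$, then $w_j<0$, so $j\in\tilde I$ and $z_j=x_j\ge\mu/\theta$. For every $i$, (2) gives $z_iw_i\le x_is_i$. As $w_i''$ lies between $0$ and $w_i$, we also have $z_iw_i''\le x_is_i$. Since $z^Tw''=0$,

$$\frac\mu\theta\|w_J''\|_1\le-z_J^Tw_J''=\sum_{i\in\tilde J}z_iw_i''\le\sum_{i\in\tilde J}x_is_i\le\mu(\rho-|J|).\tag{9}$$

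If $w''=0$, we use (8) with $p\le n-1\le\rho-1$. If $w''\ne0$, then $w_J$ has a negative entry, so $p\le|J|-1$, and we combine (8) with (9). In either case

$$w_k'+w_k''\le\kappa_A\theta(\rho-1)=g\theta<s_k=w_k.$$

Hence $u_k>0$. ∎

The factor $(n-1)\kappa_A$ is sharp for every $n$ and every value $t\ge1$ of $\kappa_A$. Take

$$A=(1,-1,\dots,-1,-t),\qquad s=(1,\sigma,\dots,\sigma,t\sigma)^T,\qquad0<\sigma<n-1.$$

With $x_i=1/s_i$ we get $b=1-(n-1)/\sigma<0$. With $c=-s$ the optimum is $y^*=\sigma$, so $I(s)=\{2,\dots,n\}$. Every nonzero vector of $\mathcal R$ has full support. Thus (a) fails for $k=n$ whenever $g<t\sigma$, and $t\sigma$ can be arbitrarily close to $(n-1)t$. In this example $\bar\chi_A=\sqrt{n-1+t^2}$. For $n\ge3$ and large $t$, the gap size of [12] would therefore be too small in Theorem 5.

Theorem 5 also has a converse, up to a distortion of the slacks that does not depend on $b$ or $c$.

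**Theorem 6** *Let $s>0$, $x_i=1/s_i$ and $g\ge1$. Let $I\subseteq[n]$ be any set for which (a) and (b) of Theorem 5 hold with this $g$. Then $I=I(s')$ for some $s'$ with $s/\Gamma\le s'\le\Gamma s$, where $\Gamma=n\kappa_Ag$.*

PROOF. For $k\in I$, Lemma 1(a) allows us to choose the vector in (a) to be elementary. Call it $u^k$, and scale it so that $u_k^k=s_k$. If $u_j^k\ne0$, then $|u_j^k|\le\kappa_As_k\le\kappa_Ags_j$. Hence $w=\Gamma^{-1}\sum_{k\in I}u^k\in\mathcal R$ satisfies

$$w_I\ge s_I/\Gamma,\qquad\qquad|w_j|\le s_j|I|/n\quad\text{for all }j.$$

Dually, there is $z\in\mathcal N$ with $z_{\tilde I}\ge x_{\tilde I}/\Gamma$ and $|z_j|\le x_j|\tilde I|/n$ for all $j$. Then $w_jz_j\le|I||\tilde I|/n^2<1$, and Lemma 4 applies with $\mu=1$. It gives $s'$ with $I(s')=I$, where $s_i'=w_i\in[s_i/\Gamma,s_i]$ on $I$ and $s_i'=1/z_i\in[s_i,\Gamma s_i]$ on $\tilde I$. ∎

## 4 The gap size for a fixed set

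A gap size that depends only on $A$ must allow for the worst basis. It is also hard to evaluate: Tunçel [11] showed that approximating $\bar\chi_A$ within a factor $2^{\operatorname{poly}(m)}$ is NP-hard. At a given central path point, however, the set $J$ is known. For proper $J$ we therefore define the exact threshold

$$G(J)=\sup\{\operatorname{gap}_J(s):s>0,\ I(s)\text{ does not split at }J\},$$

with $\sup\emptyset=0$. By Theorems 1 and 2, $G(J)\le\gamma(J)$ and $\max_JG(J)=\gamma_A$. To *approximate* a number $G$ within a factor $r$ will mean to compute a number in $[G,rG]$. Any approximation of $G(J)$ is thus a valid gap size for $J$.

Let $\mathcal N_0$ consist of the vectors of $\mathcal N$ that are orthogonal to $\{v\in\mathcal N:v_{\tilde J}=0\}$. For each $q$ in the subspace $\mathcal U$ of (7), exactly one $v\in\mathcal N_0$ has $v_{\tilde J}=q$. It depends linearly on $q$, and it minimizes $\|v_J\|_2$ among the vectors of $\mathcal N$ that extend $q$. This is the lift used in [1]. Dually, let $\mathcal R_0$ consist of the vectors of $\mathcal R$ that are orthogonal to $\{u\in\mathcal R:u_J=0\}$. We measure the lifts of nonnegative vectors only:

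$$\begin{aligned}\lambda_1&=\max\{\|v_J\|_\infty:v\in\mathcal N_0,\ v_{\tilde J}\ge0,\ e^Tv_{\tilde J}\le1\},\\ \lambda_2&=\max\{\|u_{\tilde J}\|_\infty:u\in\mathcal R_0,\ u_J\ge0,\ e^Tu_J\le1\}.\end{aligned}$$

Put $\lambda(J)=\max(\lambda_1,\lambda_2)$.

**Theorem 7** *For every proper $J$,*

$$\lambda(J)/n\ \le\ G(J)\ \le\ 2n\lambda(J).$$

*Hence, for rational $A$, one can approximate $G(J)$ within a factor $2n^2$ in polynomial time.*

PROOF. For a central pair, the equations $w^Tz=0$ and $(x^*)^Ts^*=0$ give the familiar identity (compare [6])

$$\sum_is_i^*/s_i+\sum_ix_i^*/x_i=n.$$

All its terms are nonnegative. If the second sum is $r$, then $\sum_i(1-x_i^*/x_i)^2\le n-2r+r^2\le n^2$. Therefore

$$\sum_i|w_i|/s_i\le2n,\qquad\qquad\sum_i(z_i/x_i)^2\le n^2,\tag{10}$$

and the dual inequalities hold as well.

For the upper bound, suppose that $I=I(s)$ does not split at $J$. By duality we may assume that no $\hat w$ satisfies (6). Apply Lemma 2 with $E=I\cap\tilde J$, $E''=J$ and all signs positive. The resulting $u$ cannot be positive on all of $E$. So the resulting $v\in\mathcal N$ has $v_{\tilde J}$ nonnegative, nonzero and supported in $I$. Project $v$ orthogonally onto $\mathcal N_0$, which leaves $v_{\tilde J}$ unchanged, and scale so that $e^Tv_{\tilde J}=1$. By (2) and (10),

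$$\min_{i\in\tilde J}s_i\le w_{\tilde J}^Tv_{\tilde J}=-w_J^Tv_J\le\lambda_1\|w_J\|_1\le2n\lambda_1\max_{i\in J}s_i.$$

For the lower bound we may assume by duality that $\lambda(J)=\lambda_1>0$. By Lemma 1(a) and convexity of the norm, $\lambda_1$ is attained at some $v\in\mathcal N_0$ for which $q=v_{\tilde J}$ is a nonnegative elementary vector of $\mathcal U$ with $e^Tq=1$. Let $C$ be the support of $q$, and fix $g>G(J)$. For $0<\epsilon<1$, define a central pair by

$$x_J=ge,\qquad x_C=q_C,\qquad x_{\tilde J\setminus C}=\epsilon e,\qquad s_i=1/x_i.$$

Then $\operatorname{gap}_J(s)\ge g$, so $I(s)$ splits at $J$. As in the proof of Theorem 4, this implies $C\not\subseteq I(s)$. By (2), $z_i=q_i$ for some $i\in C$.

By (10), $z$ stays bounded as $\epsilon\to0^+$. Pass to a sequence along which $i$ is fixed and $z$ converges to some $z^0\in\mathcal N$. Again by (10), $z^0$ vanishes on $\tilde J\setminus C$, and $\|z_J^0\|_2\le ng$. Since $q$ is elementary and $z_i^0=q_i$, we have $z^0_{\tilde J}=q$. The least-norm property of $v$ now gives

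$$\lambda_1=\|v_J\|_\infty\le\|v_J\|_2\le\|z_J^0\|_2\le ng.$$

Letting $g$ decrease to $G(J)$ proves the lower bound.

Finally, $\mathcal N_0$ and $\mathcal R_0$ are found by Gaussian elimination. Then $\lambda(J)$ is the largest of the values of $2n$ linear programs, one for each coordinate and sign. The number $2n\lambda(J)$ is the required approximation. ∎

The computable gap size $2n\lambda(J)$ can be smaller than $\gamma_A$ by an arbitrary factor. For $A=(1,-\epsilon,-1)$ with $0<\epsilon<1$ and $J=\{1,2\}$, it is at most $6$, whereas $\gamma_A\ge1/\epsilon$.

A polynomial loss in Theorem 7 is unavoidable unless P = NP. To show this we use Zuckerman's theorem [14]: for each $\eta>0$, it is NP-hard to approximate the independence number of a graph with $d$ vertices within a factor $d^{1-\eta}$. The tuples in the proof play the role of the usual product construction for amplifying such a factor.

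**Theorem 8** *For each fixed $\delta\in(0,1)$, it is NP-hard to approximate $G(J)$ within a factor $n^{1-\delta}$, even when $A$ is integral and the columns of $A_J$ are independent.*

PROOF. Fix an integer $k\ge6/\delta$. Take a graph on $\{1,\dots,d\}$ with adjacency relation $\sim$ and independence number $\alpha$. Let $\xi=(p,p',t)$ range over $\mathbb R^d\times\mathbb R^d\times\mathbb R$, and define the matrix $F$ by $F\xi=p+p'-te$. This matrix is totally unimodular, since it consists of unit columns and the single column $-e$.

For each of the $d^k$ tuples $(i_1,\dots,i_k)$ of vertices, consider the linear form

$$\sum_{l=1}^k\Big(p_{i_l}-\sum_{j\sim i_l}p_j\Big)-(k-1)t.\tag{11}$$

Let $M$ be the matrix whose rows are these forms, each repeated $R=k(d+1)^3$ times. Every row of $M$ has 1-norm at most $k(d+1)$. Put

$$A=\begin{pmatrix}\mathrm{Id}&M\\0&F\end{pmatrix},$$

and let $J$ index the first block of columns. We claim that $G(J)=T$, where $T=k(d+1)^2\alpha^k$.

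To prove $G(J)\le T$ we verify (5) with $\gamma=T$. A vector $v$ as in the first line of (5) is a positive multiple of $(M\xi,-\xi)$, where $\xi=(p,e-p,1)$ and $p\in[0,1]^d$. Note that $\|\xi\|_1=d+1$. The function $\|(M\xi)^+\|_1$ is convex in $p$, so it is largest at the incidence vector of some vertex set $S$.

At such a vector, each parenthesis in (11) is an integer not exceeding $1$. It equals $1$ exactly when $i_l$ lies in $S$ and has no neighbor in $S$, and the vertices with this property form an independent set. The form (11) equals $1$ if all $k$ parentheses equal $1$, and is nonpositive otherwise. Hence

$$\|(M\xi)^+\|_1\le R\alpha^k=T\|\xi\|_1,\tag{12}$$

with equality when $p$ is the incidence vector of a maximum independent set.

Next let $u\in\mathcal R$ be elementary with $u_J\ne0$. Write $u_{\tilde J}=f+F^Ty$, where $f=M^Tu_J$. The columns of $F$ at which $u$ vanishes span $\mathbb R^d$. Otherwise $\mathcal R$ would contain a nonzero vector $(0,F^Ty')$ of smaller support. Choose a basis $B$ of $F$ among these columns. Then

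$$u_{\tilde J}=f-(F_B^{-1}F)^Tf_B.$$

The entries of $F_B^{-1}F$ are $0$ or $\pm1$. So each of the $d+1$ entries of $u_{\tilde J}$ outside $B$ is at most $\|f\|_1$ in absolute value, and

$$\|u_{\tilde J}\|_1\le(d+1)\|f\|_1\le k(d+1)^2\|u_J\|_1\le T\|u_J\|_1.$$

Thus $G(J)\le\gamma(J)\le T$.

To prove $G(J)\ge T$, let $\xi$ be a 0–1 vector giving equality in (12). Let $C\subseteq\tilde J$ be its support, and put $h=M\xi$ and $I=J\cup C$. The matrix $A_I$ has rank $m$ and $m+1$ columns, and its nullspace is spanned by $(h,-e)$. A vector $\hat w$ as in (6) would have negative inner product with $(h,-\xi)\in\mathcal N$. So $I$ does not split at $J$.

For $j\in J$, put $w_j=1$ if $h_j>0$ and $w_j=\epsilon$ otherwise. Put $w_C=g_\epsilon e$, where $g_\epsilon=h^Tw_J/(d+1)$. Then $g_\epsilon\to T$ as $\epsilon\to0^+$. The vector $w_I$ is orthogonal to $(h,-e)$, so it extends to some $w\in\mathcal R$. Since $A_I$ has rank $m$, there is also $z\in\mathcal N$ with $z_{\tilde I}=e$. For small $\epsilon$ and large $\mu$, Lemma 4 gives $s$ with $I(s)=I$, $s_I=w_I$ and $s_{\tilde I}=\mu e$. As $\tilde I\subseteq\tilde J$, we have $\operatorname{gap}_J(s)=g_\epsilon$. This proves the claim.

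The matrix $A$ can be built in polynomial time and has $n=O(d^{k+3})$ columns. An approximation of $G(J)$ within $n^{1-\delta}$ therefore yields an approximation of $\alpha$ within $O(d^{(1-\delta)(1+3/k)})$. This exponent is less than $1-\delta/2$, so the result follows from [14]. ∎

## 5 Remarks

Theorems 3 and 4 explain how a gap can appear to be uninformative. Consider

$$A=\begin{pmatrix}1&-1&1&2&0\\0&0&1&1&-1\end{pmatrix},\qquad J=\{1,2\}.$$

The dual feasible region is bounded, since $(1,4,1,1,2)^T\in\mathcal N$. In (6) we may always take $\hat z=(1,1,0,0,0)^T$, and $\hat w$ must be a multiple of $(0,0,1,1,-1)^T$. So each of the bases $\{1,5\}$, $\{2,5\}$ and $\{3,4\}$ occurs as the optimal partition with an arbitrarily large gap at $J$. The gap does not settle the status of any single index, and $I$ may even be disjoint from $J$. It does, however, exclude the bases $\{3,5\}$ and $\{4,5\}$. Without a rank hypothesis, a gap may thus restrict only which constraints can be active together.

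The optimal partition and centrality are unchanged when $(A,c,x,s)$ is replaced by $(AD,Dc,D^{-1}x,Ds)$ for a positive diagonal matrix $D$. All the tests above may therefore be applied after a column scaling, such as the nearly optimal one computed in [1].

Our results concern what can be inferred from one interior point, and we claim no new iteration bound. We also leave open the best polynomial-time approximation factor for $G(J)$, which Theorems 7 and 8 place between $n^{1-\delta}$ and $2n^2$ if P ≠ NP.
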